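\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem*{assX}{Assumption X}
\newtheorem*{assY}{Assumption Y}
\newtheorem*{assH}{Assumption H}
\newtheorem*{assK}{Assumption K}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bX}{\bm{X}}
\newcommand{\LL}{\mathrm{LL}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\clip}{clip}

\begin{document}

\title{Sharp Bounds on the Stochastic Equicontinuity of Conditional Distribution Estimators with a Given Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}
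\maketitle

\begin{abstract}
\citet{xie} bounds the bias, the uniform stochastic error, and the stochastic modulus of continuity in $y$ of the local linear regression (LLR) estimator of $F(y|x)$. We ask how small the last two can be, in root mean square, for an arbitrary estimator whose bias is at most $h^2$. The outcome is bounded, $F$ has two bounded derivatives, and the covariate density is bounded above and below on a convex support in $\R^d$. We find the minimax order, logarithms included, for every increment length and every $h\to0$ with $nh^d/|\log h|\to\infty$. Above a critical bandwidth, Xie's equicontinuity bound can be multiplied by $\sqrt h$ or less, and LLR is optimal among all estimators. Sufficiently far below it, a nonlinear estimator with the same bias removes the logarithm. In particular, if $nh^{d+4}(\log n)^{4/d}$ is bounded, a uniform error of order $(nh^d)^{-1/2}$ is attainable. The least bias compatible with the optimal uniform rate is that rate divided by $(\log n)^{2/d}$.

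\bigskip
\noindent\textbf{Keywords:} Stochastic Equicontinuity, Minimax Lower Bound, Bias Constraint, Undersmoothing.
\end{abstract}

\section{Introduction}

This paper concerns the limits of uniform convergence results for the conditional distribution function
\begin{align*}
F(y|x)=\PP(Y\le y\mid X=x),\qquad y\in\R,\ x\in\X\subset\R^d .
\end{align*}
For a function $G$ of $(y,x)$, write $\|G\|_\infty$ for its supremum norm on $\R\times\X$, and define its modulus of continuity in $y$ by
\begin{align*}
\osc_\delta(G)=\sup_{|y_1-y_2|\le\delta,\ x\in\X}|G(y_1|x)-G(y_2|x)| .
\end{align*}

\citet{xie} analyzes the smoothed local linear regression (LLR) estimator $\hat F_{\LL}$ by comparing it with a deterministic pseudo-true value $\bar F_{\LL}$. With both bandwidths equal to $h$, Theorems 1 and 2 of that paper give $\|\bar F_{\LL}-F\|_\infty=O(h^2)$ and
\begin{align}\label{eq:xie1}
\|\hat F_{\LL}-\bar F_{\LL}\|_\infty=O_p\left(\sqrt{\frac{|\log h|}{nh^d}}\right).
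\end{align}
When $nh^{d+4}/|\log h|$ is bounded, its Corollary 2 gives
\begin{align}\label{eq:xie2}
\osc_\delta(\hat F_{\LL}-\bar F_{\LL})=O_p\left(\sqrt{\frac{|\log h|}{nh^d}}\,\frac{\delta}{h}+\frac{|\log h|}{nh^d}\right).
\end{align}
Bounds of this kind are inputs to two-step semiparametric theory, such as that of \citet{clk}. The second step usually dictates how much bias can be tolerated. We therefore fix the bias at $h^2$ and ask how far \eqref{eq:xie1} and \eqref{eq:xie2} can be lowered, either by a better proof or by a different estimator.

We answer this question up to constant factors, for a bounded outcome, a ball of twice continuously differentiable $F$, and a covariate density bounded above and below on a convex support. Let $\ell_n=(\log n)/n$ and, for $\delta\in(0,1]$, put
\begin{align}\label{eq:rates}
\sigma=\frac{\delta}{\sqrt{nh^d(\delta\vee h)}},\qquad
\nu=\frac{\delta}{nh^d(\delta\vee h)},\qquad
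\omega=\min\left\{(\delta\ell_n)^{\frac{2}{d+4}},\ \delta\,\ell_n^{\frac1{d+3}}\right\}.
\end{align}
Let $h_*$ solve $h_*^{d+4}=(\delta\vee h_*)\ell_n$. Among all estimators with bias at most $h^2$, the smallest worst-case root mean square of $\osc_\delta(\hat F-\E\hat F)$ has order
\begin{align}\label{eq:answer}
\sigma\sqrt{|\log h|}\quad\text{if }h\ge h_*,\qquad\qquad \sigma+\nu+\omega\quad\text{if }h<h_* .
\end{align}
This holds whenever $h\to0$ and $nh^d/|\log h|\to\infty$. The case $\delta=1$ corresponds to \eqref{eq:xie1}.

In the first regime, LLR attains \eqref{eq:answer}, which is at most $\sqrt h$ times the bound \eqref{eq:xie2}. No estimator can remove the logarithm there. In the second regime, the optimal order at first does not change as the bias is lowered. It then follows $\sigma+\nu$, which contains no logarithm. Hence, with enough undersmoothing, the supremum of the stochastic term over all $(y,x)$ can be of the same order as the smallest possible standard deviation at one point. Linear smoothers with conditional bias $O(h^2)$ cannot achieve this.

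Exact uniform rates are classical for particular estimators. \citet{stute} finds the oscillation modulus of the empirical process, and \citet{em} and \citet{gg02} show that the order in \eqref{eq:xie1} is exact for kernel estimators. Minimax theory covers all estimators, but it usually addresses the total error. See \citet{stone} for the uniform rate, and \citet{ty} and \citet{ktg} for recent results on conditional distributions under integrated losses. The closest work to ours is that of \citet{low} and \citet{dsh}, who bound the variance of an arbitrary estimator from below in terms of its bias. For estimation at a point, these bounds force both the bias and the standard deviation of a rate-optimal estimator to be of the order of the rate. A variance bound yields the term $\sigma$ in \eqref{eq:answer}, but it cannot decide whether uniformity costs a logarithm. We are not aware of an earlier result that decides this under a bias constraint. The conclusion also differs from the pointwise one, since a uniformly rate-optimal estimator can have a bias of smaller order than its rate.

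Two arguments carry the paper. The lower bound applies the mixture method for signal detection \citep{is} at every vertex of a high-dimensional grid and sums the results along the lines of the grid. The upper bound rewrites the difference between two local linear fits as a nearly symmetric random variable and then clips it. The fact that clipping preserves the mean of a symmetric variable is familiar, and \citet{kamath} use it for unbiased private estimation. In our problem the symmetry has to be constructed from an unknown design, including at its boundary.

Section \ref{sec:model} sets out the model. Section \ref{sec:lower} gives the lower bounds, Section \ref{sec:linear} treats LLR and other linear smoothers, and Section \ref{sec:clip} constructs the nonlinear estimator. Section \ref{sec:optimal} states the optimal order and two consequences. Appendix \ref{sec:proofs} has the proofs, and Appendix \ref{sec:prelim} records the concentration inequalities that they use.

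\section{Model and Assumptions}\label{sec:model}

We observe $n$ independent copies $(Y_i,X_i)$ of $(Y,X)$ and write $\bX=(X_1,\dots,X_n)$. Fix a compact convex set $\X\subset\R^d$ with nonempty interior, constants $0<\underline f\le1/\mathrm{vol}(\X)\le\bar f$, and a constant $L\ge7$. The model $\mathcal P$ consists of the laws of $(Y,X)$ that satisfy the first two conditions below. All four conditions are in force in every statement.

\begin{assX}[Covariates]
$X$ takes values in $\X$ and has a density with $\underline f\le f_X\le\bar f$ on $\X$.
\end{assX}

\begin{assY}[Outcome]
$Y$ takes values in $[0,1]$. The function $F$ is twice continuously differentiable on $\R\times\X$, and its partial derivatives of orders one and two are bounded by $L$.
\end{assY}

\begin{assH}[Bias level and increment length]
The sequence $h=h_n$ satisfies $h\to0$ and $nh^d/|\log h|\to\infty$. The sequence $\delta=\delta_n$ takes values in $(0,1]$.
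\end{assH}

\begin{assK}[Kernels of the LLR estimator]
The kernel $w$ is a product of $d$ densities on $[-1,1]$, each of bounded variation and bounded away from zero near the origin. The kernel $k$ is a symmetric density on $[-1,1]$ of bounded variation, with distribution function $K$.
\end{assK}

Assumption Y is the smoothness condition of \citet{xie}, restricted to a bounded outcome and given a radius so that worst-case statements make sense. The value $7$ only leaves room to perturb one fixed distribution. The upper bounds need no smoothness of $f_X$, and the lower bounds are proved with $f_X$ uniform and known. Assumption H contains the bandwidth condition under which \eqref{eq:xie1} is established. We do not normalize the second moments of the kernels.

The letters $c$ and $C$ denote positive constants that depend only on $d,\X,\underline f,\bar f,L$ and the kernels. Inequalities are asserted for all sufficiently large $n$, and $\asymp$ means equality up to such constants. For a random variable $Z$, let $\|Z\|_{P,2}=(\E_PZ^2)^{1/2}$, with outer expectation where needed. The bias of an estimator $\hat F$ is
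\begin{align*}
B(\hat F)=\sup_{P\in\mathcal P}\|\E_P\hat F-F\|_\infty ,
\end{align*}
and our object of study is
\begin{align*}
\mathcal S_n(h,\delta)=\inf_{\hat F:\ B(\hat F)\le h^2}\ \sup_{P\in\mathcal P}\big\|\osc_\delta(\hat F-\E_P\hat F)\big\|_{P,2}.
\end{align*}

We keep the notation \eqref{eq:rates}, writing $\sigma(h)$ when the argument matters. The critical bandwidth satisfies
\begin{align}\label{eq:hstar}
h_*=\max\left\{(\delta\ell_n)^{\frac1{d+4}},\ \ell_n^{\frac1{d+3}}\right\},\qquad
\omega=\frac{h_*^2\,\delta}{\delta\vee h_*}=\sigma(h_*)\sqrt{\log n}.
\end{align}
Since $\sigma$ decreases in $h$ and $|\log h_*|\asymp\log n$, the quantity $\min\{\omega,\sigma\sqrt{|\log h|}\}$ has order $\sigma\sqrt{|\log h|}$ for $h\ge h_*$ and order $\omega$ for $h\le h_*$.

\section{Lower Bounds for Arbitrary Estimators}\label{sec:lower}

The pseudo-true value in \eqref{eq:xie2} is not the mean of the estimator, and another estimator might come with another natural centering. Our first bound allows any deterministic centering and holds in probability.

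\begin{theorem}\label{thm:prob}
Let $\hat F$ be any estimator. For each $P\in\mathcal P$, let $\bar F_P$ be any deterministic function, possibly depending on $n$, with $\|\bar F_P-F\|_\infty\le h^2$. Then
\begin{align*}
\sup_{P\in\mathcal P}\PP_P\left(\osc_\delta(\hat F-\bar F_P)\ge c\min\left\{\omega,\ \sigma\sqrt{|\log h|}\right\}\right)\ge\frac14 .
\end{align*}
\end{theorem}

Theorem \ref{thm:prob} does not follow from a lower bound on the total error. When $h$ is much larger than $h_*$, a bump that is too small to be detected is also smaller than the permitted bias, so the centering may ignore it. The proof builds a large bump out of many small steps. It does so at many locations together, so that the location of the next step is always uncertain. This uncertainty produces the logarithm.

Theorem \ref{thm:prob} permits the choice $\bar F_P=F$, and so its bound stops growing once $h<h_*$. If the centering is the mean, a smaller bias eventually has a further cost.

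\begin{theorem}\label{thm:mean}
$\mathcal S_n(h,\delta)\ge c(\sigma+\nu)$.
\end{theorem}

The term $\sigma$ is a Cram\'er--Rao bound of the kind found in \citet{low} and \citet{dsh}. The term $\nu$ dominates when a box with covariate width $h$ and outcome width $\delta\vee h$ is usually empty. To obtain it, we sum the information identity over many locations, as in the multivariate van Trees inequality \citep{gl}, and measure the score in the $\ell_1$ norm.

\section{The Modulus of Linear Smoothers}\label{sec:linear}

Let $\bm r(u)=(1,u^\top)^\top$, let $\bm e_0$ be the first unit vector of $\R^{d+1}$, and put $U_i=(X_i-x)/h$. For a bounded function $q$, define
\begin{align*}
\hat\Xi(x)=\frac1{nh^d}\sum_{i=1}^n\bm r(U_i)\bm r(U_i)^\top w(U_i),\qquad
\hat{\bm\upsilon}(q,x)=\frac1{nh^d}\sum_{i=1}^n\bm r(U_i)w(U_i)q(Y_i),
\end{align*}
and denote their expectations by $\Xi(x)$ and $\bm\upsilon(q,x)$. With $q=K((y-\cdot)/h)$, the LLR estimator and its pseudo-true value are
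\begin{align*}
\hat F_{\LL}(y|x)=\bm e_0^\top\hat\Xi(x)^{-1}\hat{\bm\upsilon}(q,x),\qquad
\bar F_{\LL}(y|x)=\bm e_0^\top\Xi(x)^{-1}\bm\upsilon(q,x).
\end{align*}
Let $\mathcal E_0$ be the event that the eigenvalues of $\hat\Xi(x)$ lie in $[1/C_0,C_0]$ for all $x\in\X$, where $C_0$ is a large constant. We set $\hat F_{\LL}=0$ outside $\mathcal E_0$ so that its moments exist.

\begin{theorem}\label{thm:llr}
For every $P\in\mathcal P$ we have $\PP_P(\mathcal E_0^c)\le n^{-10}$ and
\begin{align*}
\big\|\osc_\delta(\hat F_{\LL}-\bar F_{\LL})\big\|_{P,2}\le C\left(\sigma\sqrt{|\log h|}+\nu|\log h|\right).
\end{align*}
Moreover, $\|\bar F_{\LL}-F\|_\infty\le Ch^2$ and $\osc_\delta(\bar F_{\LL}-F)\le Ch^2\delta/(\delta\vee h)$. On $\mathcal E_0$ we have $\|\E_P[\hat F_{\LL}|\bX]-F\|_\infty\le Ch^2$, and hence $B(\hat F_{\LL})\le Ch^2$.
\end{theorem}

The proof is standard. It gains over \eqref{eq:xie2} by using, as in \citet{stute}, that an increment of the regressand vanishes outside a short interval.

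We call $\hat F$ a \textit{linear smoother} if $\hat F(y|x)=\sum_iq_i(Y_i;y,x,\bX)$ for some functions $q_i$. The dependence on the design is unrestricted.

\begin{theorem}\label{thm:linear}
Suppose that $nh^d(\delta\vee h)\ge|\log h|$. Let $\hat F$ be a linear smoother. Assume that, under the uniform design, there is an event determined by $\bX$, of probability at least $3/4$, on which $\|\E[\hat F|\bX]-F\|_\infty\le h^2$ for every $F$ satisfying Assumption Y. Then, for any deterministic centerings $\bar F_P$,
\begin{align*}
\sup_{P\in\mathcal P}\big\|\osc_\delta(\hat F-\bar F_P)\big\|_{P,2}\ge c\,\sigma\sqrt{|\log h|}.
\end{align*}
\end{theorem}

Under the first condition of Theorem \ref{thm:linear}, $\nu|\log h|\le\sigma\sqrt{|\log h|}$. In that range $\sigma\sqrt{|\log h|}$ is therefore the exact worst-case order for LLR, on both sides of $h_*$. The condition always holds when $\delta=1$.

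\section{An Estimator without the Logarithm}\label{sec:clip}

In this section $h\le h_*$. We round $h$ down and $\delta$ up to powers of two, which preserves this inequality and changes $\sigma,\nu,\omega$ by bounded factors. The letters $t$ and $a$ denote powers of two. They are scales for the covariates and the outcome, respectively. The estimator starts from a coarse local linear fit and adds clipped corrections that carry it down to scale $h$.

We first need local linear weights that split into small independent groups.

\begin{lemma}\label{lem:groups}
There are integers $m_t=m_h(t/h)^d\asymp nt^d$, for $h\le t\le1$, and an event $\mathcal E$ determined by $\bX$, with $\PP_P(\mathcal E^c)\le n^{-10}$ for all $P\in\mathcal P$, on which the following holds. Each dyadic cube $Q$ of side $t$ that meets $\X$ can be assigned $m_t$ disjoint groups of $d+1$ observations, using only $\bX$, so that:
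\begin{enumerate}[label=(\roman*)]
\item the covariates in a group lie within distance $Ct$ of $Q$ and form a simplex, with respect to which every point of the closure of $Q$ has barycentric coordinates bounded by $C$ in absolute value;
\item no observation is used at both scale $t$ and scale $2t$.
\end{enumerate}
\end{lemma}

For $x\in Q$, let $W_i^t(x)$ be $1/m_t$ times the barycentric coordinate of $x$ at the vertex $X_i$, if $i$ belongs to a group of $Q$. Let it be zero otherwise. Then
\begin{align}\label{eq:weights}
\sum_iW_i^t(x)=1,\qquad\sum_iW_i^t(x)(X_i-x)=0,\qquad\sum_i|W_i^t(x)|\le C .
\end{align}

Next we decompose in $y$. Let $\Pi_a$ denote linear interpolation in $y$ on the grid $a\mathbb Z$. Given $y\in[0,1]$, write $y=y_-+pa$ with $y_-\in a\mathbb Z$ and $0\le p<1$, and put
\begin{align*}
\psi_{a,y}=(1-p)\mathbf 1_{(y_-,\,y]}-p\,\mathbf 1_{(y,\,y_-+a]},\qquad
g_{a,y}(x)=\E[\psi_{a,y}(Y)|X=x]=(F-\Pi_aF)(y|x).
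\end{align*}
Assumption Y gives $|g_{a,y}|\le La^2$, and the second derivatives of $g_{a,y}$ are bounded by $2L$. Let $b=\delta\vee h$. Set $a'=a/2$ for $b<a\le1$, and set $a'=h$ for $a=b$. Telescoping gives
\begin{align}\label{eq:telescope}
\Pi_hF(y|x)=y+\sum_{b\le a\le1}\Pi_{a'}[g_{a,\cdot}(x)](y),\qquad y\in[0,1].
\end{align}
It thus suffices to estimate $g_{a,y}(x)$ for $y\in a'\mathbb Z\cap[0,1]$.

Fix such $a$ and $y$, a point $x\in\X$, and a scale $h\le t\le1/2$. The correction from scale $2t$ to scale $t$ is
\begin{align}\label{eq:correction}
\frac1{m_t}\sum_iv_i\psi_{a,y}(Y_i),\qquad v_i=m_t\big(W_i^t(x)-W_i^{2t}(x)\big).
\end{align}
This sum may be skewed, so clipping it directly could create a bias larger than $h^2$. We symmetrize it first. Among the groups that serve $x$, join each group at scale $t$ with $2^d$ groups at scale $2t$, so as to form $m_t$ disjoint blocks. Within each block,
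\begin{align}\label{eq:block}
\sum v_i=0,\qquad\sum v_i(X_i-x)=0 .
\end{align}
The positive and negative parts $v_i^+$ and $v_i^-$ therefore have the same total $\kappa_l\in[1,C]$ in block $l$. From that block, draw indices $i_l^+$ and $i_l^-$ with probabilities $v_i^+/\kappa_l$ and $v_i^-/\kappa_l$. Given $\bX$, these draws are independent of each other and of the outcomes. Define
\begin{align*}
S_{a,y,t}(x)=\frac1{m_t}\sum_{l=1}^{m_t}\kappa_l\Big(\psi_{a,y}(Y_{i_l^+})-\psi_{a,y}(Y_{i_l^-})\Big).
\end{align*}
Write $\E^*$ for the average over the draws, with the data held fixed. Then $\E^*S_{a,y,t}(x)$ equals \eqref{eq:correction}. Finally, let
\begin{align*}
\clip_A(z)=\max\{-A,\min\{z,A\}\},\qquad \eta(a,t)=\sqrt{\frac a{nt^d}}+\frac1{nt^d}.
\end{align*}

\begin{lemma}\label{lem:clip}
There is a constant $C_1$ with the following property. If $u\ge1$ and $A=C_1\{(a\wedge t)^2+u\,\eta(a,t)\}$, then on $\mathcal E$, for every $P\in\mathcal P$, the variable $S=S_{a,y,t}(x)$ satisfies
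\begin{align*}
\big|\E[S-\clip_A(S)\mid\bX]\big|\le Ct^2e^{-3u}.
\end{align*}
\end{lemma}

The bound is proportional to $t^2$ and not to the noise level $\eta(a,t)$, which can be far larger. This is why a bounded $u$ suffices at the finest scale.

Let $H$ be the power of two with $h_*\le H<2h_*$, and set
\begin{align*}
t_a=\min\big\{1,\ H\max(1,H/a)^2\big\},\qquad u_{a,t}=1+\log(t/h)+\log(a/b).
\end{align*}
Let $A_{a,t}$ be the level in Lemma \ref{lem:clip} with $u=u_{a,t}$. On $\mathcal E$, define
\begin{align*}
\tilde g_{a,y}(x)&=\sum_iW_i^{t_a}(x)\psi_{a,y}(Y_i)+\sum_{h\le t<t_a}\E^*\clip_{A_{a,t}}\big(S_{a,y,t}(x)\big),\\
\tilde F(y|x)&=y+\sum_{b\le a\le1}\Pi_{a'}[\tilde g_{a,\cdot}(x)](y),\qquad y\in[0,1].
\end{align*}
Outside $\mathcal E$, put $\tilde F(y|x)=y$ on $[0,1]$. In both cases, extend $\tilde F$ by $0$ for $y<0$ and by $1$ for $y>1$.

\begin{theorem}\label{thm:clip}
If $h\le h_*$, then $B(\tilde F)\le Ch^2$ and
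\begin{align*}
\sup_{P\in\mathcal P}\big\|\osc_\delta(\tilde F-\E_P\tilde F)\big\|_{P,2}\le C(\sigma+\nu+\omega).
\end{align*}
\end{theorem}

The estimator is not randomized, because the draws have been averaged out, and it does not use $f_X$. It does depend on $\delta$ and on the constants of the model. We do not claim that one estimator serves all $\delta$ at once.

\section{The Optimal Modulus}\label{sec:optimal}

The preceding bounds match, which establishes \eqref{eq:answer}.

\begin{theorem}\label{thm:main}
Under Assumptions X, Y, and H,
\begin{align*}
\mathcal S_n(h,\delta)\asymp\sigma+\nu+\min\left\{\omega,\ \sigma\sqrt{|\log h|}\right\}.
\end{align*}
This order is attained by LLR when $h\ge h_*$ and by the estimator of Section \ref{sec:clip} when $h<h_*$, each computed with a small constant multiple of $h$.
\end{theorem}

We give two consequences. The first concerns the modulus of the total error, with no constraint on the bias.

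\begin{corollary}\label{cor:total}
Under Assumptions X and Y, for every sequence $\delta\in(0,1]$,
\begin{align*}
\inf_{\hat F}\sup_{P\in\mathcal P}\big\|\osc_\delta(\hat F-F)\big\|_{P,2}\asymp\min\left\{(\delta\ell_n)^{\frac2{d+4}},\ \delta\,\ell_n^{\frac1{d+3}}\right\}.
\end{align*}
\end{corollary}

Let $\epsilon_n=\ell_n^{2/(d+4)}$ be the optimal uniform rate. Suppose that the argument $y$ is itself estimated with accuracy $\delta=\epsilon_n$, and that a two-step proof calls for $\osc_\delta(\hat F-F)=o_p(n^{-1/2})$. The order in Corollary \ref{cor:total} is then $\ell_n^{2/(d+4)+1/(d+3)}$, and by Theorem \ref{thm:prob} the lower bound also holds in probability. Some estimator meets the requirement uniformly over $\mathcal P$ if and only if $d\le2$.

The second consequence takes $\delta=1$ and describes how the uniform error can be divided between its two parts.

\begin{corollary}\label{cor:uniform}
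Let Assumptions X and Y hold.
\begin{enumerate}[label=(\roman*)]
\item If $h$ satisfies Assumption H and $h^2\le\epsilon_n$, there is an estimator with $B(\hat F)\le h^2$ and
\begin{align*}
\sup_{P\in\mathcal P}\big\|\,\|\hat F-F\|_\infty\big\|_{P,2}\le C\left(\epsilon_n+\frac1{\sqrt{nh^d}}\right).
\end{align*}
The right side is $O((nh^d)^{-1/2})$ if $nh^{d+4}(\log n)^{4/d}$ is bounded. It equals $2C\epsilon_n$ if $h^2=\epsilon_n(\log n)^{-2/d}$.
\item For every $D\ge1$ there is $c_D>0$ such that any estimator with $\sup_P\|\,\|\hat F-F\|_\infty\|_{P,2}\le D\epsilon_n$ satisfies, for every sequence $\delta\in(0,1]$,
\begin{align*}
B(\hat F)\ge\frac{c_D\,\epsilon_n}{(\log n)^{2/d}},\qquad
\sup_{P\in\mathcal P}\big\|\osc_\delta(\hat F-\E_P\hat F)\big\|_{P,2}\ge\frac{c_D\,\epsilon_n\,\delta}{(\delta\vee\sqrt{\epsilon_n})^{1/2}} .
\end{align*}
\end{enumerate}
\end{corollary}

Thus the stochastic term of a rate-optimal estimator always has worst-case order $\epsilon_n$. Its bias can be smaller by the factor $(\log n)^{2/d}$, and by no more.

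\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Proofs}\label{sec:proofs}

Since $\log n=\log(nh^d)+d|\log h|$, Assumption H implies $nh^d/\log n\to\infty$ and $h\ge1/n$. We also use $\sigma\ge\delta/\sqrt n$. Because $\osc_\delta$ is a seminorm, every deterministic $G$ satisfies
\begin{align}\label{eq:center}
\big\|\osc_\delta(\hat F-\E_P\hat F)\big\|_{P,2}\le2\big\|\osc_\delta(\hat F-G)\big\|_{P,2}.
\end{align}

\medskip\noindent\textbf{A submodel for Theorems \ref{thm:prob}, \ref{thm:mean}, and \ref{thm:linear}.}
Let $X$ be uniform on $\X$. Let $F_0(y)=10y^3-15y^4+6y^5$ on $[0,1]$, extended by $0$ and $1$. This function is twice continuously differentiable, its first two derivatives are bounded by $6$, and $F_0'\ge1$ on $[1/4,3/4]$. Fix a smooth function $\Psi$ supported in $[-1,1]$ with $\Psi(0)=1$, and put $\phi(x)=\prod_{l=1}^d\Psi(x_l)$.

Given a sequence $t\to0$, not necessarily dyadic here, let $a=\max\{t,\delta/4\}\le1/4$. Choose $M\asymp t^{-d}$ disjoint cubes of side $2t$ in $\X$, with centers $x^1,\dots,x^M$, and set
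\begin{align*}
F_\theta(y|x)=F_0(y)+\Psi\left(\frac{y-1/2}a\right)\sum_{j=1}^M\theta_j\,\phi\left(\frac{x-x^j}t\right),\qquad\theta\in[0,\tau]^M,\quad\tau=c_0t^2 .
\end{align*}
As $t\le a$, a small $c_0\le1$ makes all first and second partial derivatives of the perturbation at most $1/2$ in absolute value. The resulting laws belong to $\mathcal P$, and the conditional density $f_\theta$ is at least $1/2$ on $[1/4,3/4]$. Write $\PP_\theta$ and $\E_\theta$ for the law of the sample and its expectation.

Given an estimator and its centerings, define $T\in\R^M$ by
\begin{align*}
T_j=\hat F(\tfrac12|x^j)-\hat F(\tfrac12-a|x^j)-F_0(\tfrac12)+F_0(\tfrac12-a).
\end{align*}
Define $\mu_j(\theta)$ in the same way from the centering $\bar F_\theta$. The same expression formed from $F_\theta$ equals $\theta_j$. Let $\gamma=\sqrt{8/c_0}$. If $t\ge\gamma h$ and $\|\bar F_\theta-F_\theta\|_\infty\le h^2$, then
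\begin{align}\label{eq:mu}
|\mu_j(\theta)-\theta_j|\le2h^2\le\tau/4 .
\end{align}
An interval of length $a$ splits into $\lceil a/\delta\rceil\le5a/\delta$ intervals of length at most $\delta$. With $|\cdot|_\infty$ the maximum norm on $\R^M$, this gives
\begin{align}\label{eq:reduce}
\osc_\delta(\hat F-\bar F_\theta)\ge\frac\delta{5a}\,|T-\mu(\theta)|_\infty .
\end{align}

Put $s=\sqrt{a/(nt^d)}$, so that $\delta s/a\asymp\sigma(t)$. The score of one observation for $\theta_j$ is
\begin{align*}
\zeta_j(y,x)=\frac{\Psi'((y-1/2)/a)\,\phi((x-x^j)/t)}{a\,f_\theta(y|x)} .
\end{align*}
It satisfies $\E_\theta\zeta_j=0$, $|\zeta_j|\le C/a$, and $n\E_\theta\zeta_j^2\le C_2/s^2$ for a constant $C_2$. Also $\zeta_j\zeta_{j'}=0$ for $j\ne j'$. Let $e_j$ be the $j$th unit vector of $\R^M$. The likelihood ratio of $\PP_{\theta+ve_j}$ to $\PP_\theta$ is $\Lambda_j=\prod_i(1+v\zeta_j(Y_i,X_i))$. Hence $\E_\theta\Lambda_j\Lambda_{j'}=1$ for $j\ne j'$, and $\E_\theta\Lambda_j^2\le\exp(C_2v^2/s^2)$. For any nonempty set $\mathcal J$ of indices for which these laws are defined, the Cauchy--Schwarz inequality bounds the total variation distance by
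\begin{align}\label{eq:tv}
\mathrm{TV}\Big(\PP_\theta,\ \frac1{|\mathcal J|}\sum_{j\in\mathcal J}\PP_{\theta+ve_j}\Big)\le\frac12\left(\frac{\exp(C_2v^2/s^2)-1}{|\mathcal J|}\right)^{1/2}.
\end{align}

\begin{proof}[Proof of Theorem \ref{thm:prob}]
Take $t=\gamma(h\vee h_*)$. Since $t\ge h_*$, we have $t^{d+4}\ge(\delta\vee t)\ell_n\ge a\ell_n$ and $M\le n$. Thus $s\sqrt{\log M}\le t^2$. Fix $c_1\le c_0$ with $C_2c_1^2\le1/4$, and let
\begin{align*}
\Delta_0=c_1s\sqrt{\log M}\le\tau,\qquad J=\lceil\tau/\Delta_0\rceil,\qquad\Delta=\tau/J\in[\Delta_0/2,\Delta_0].
\end{align*}
Suppose that a number $\rho$ satisfies
\begin{align}\label{eq:conc}
\PP_\theta\big(|T-\mu(\theta)|_\infty\le\rho\big)\ge3/4\qquad\text{for all }\theta\in[0,\tau]^M .
\end{align}
We show that $\rho\ge\Delta/12$.

\medskip\noindent\textbf{Step 1.}
We bound the increments of $\mu$ at a fixed $\theta$. Suppose that $\theta+ve_j\in[0,\tau]^M$ and $|\mu(\theta+ve_j)-\mu(\theta)|_\infty>2\rho$ for all $j$ in a nonempty set $\mathcal J$. The event $\{|T-\mu(\theta)|_\infty\le\rho\}$ then has probability at least $3/4$ under $\PP_\theta$ and at most $1/4$ under each $\PP_{\theta+ve_j}$. By \eqref{eq:tv},
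\begin{align}\label{eq:few}
|\mathcal J|\le\exp(C_2v^2/s^2)-1 .
\end{align}

We use \eqref{eq:few} twice. For $0<v\le s/(2\sqrt{C_2})$, its right side is less than one. Hence every coordinate step of this length moves $\mu$ by at most $2\rho$. By subdivision, every coordinate step of length $\Delta$ moves $\mu$ by at most $C\rho\sqrt{\log M}$. For $v=\Delta$, \eqref{eq:few} shows that at most $M^{1/4}$ of the steps from $\theta$ move $\mu$ by more than $2\rho$. Since $M\to\infty$,
\begin{align}\label{eq:div}
\sum_{j:\ \theta_j\le\tau-\Delta}\big(\mu_j(\theta+\Delta e_j)-\mu_j(\theta)\big)\le2\rho M+C\rho M^{1/4}\sqrt{\log M}\le3\rho M .
\end{align}

\medskip\noindent\textbf{Step 2.}
Sum \eqref{eq:div} over the $(J+1)^M$ points of the grid $\{0,\Delta,\dots,\tau\}^M$. The left side telescopes along each of the $M(J+1)^{M-1}$ coordinate lines of the grid. By \eqref{eq:mu}, each line contributes at least $\tau/2$. Therefore
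\begin{align*}
M(J+1)^{M-1}\,\frac\tau2\le3\rho M(J+1)^M ,
\end{align*}
and $\rho\ge\tau/(6(J+1))\ge\Delta/12$.

Consequently \eqref{eq:conc} fails for $\rho=\Delta/13$. By \eqref{eq:reduce}, there is a $\theta$ under which, with probability greater than $1/4$,
\begin{align*}
\osc_\delta(\hat F-\bar F_\theta)\ge\frac{\delta\Delta}{65a}\ge c\,\sigma(h\vee h_*)\sqrt{|\log(h\vee h_*)|}.
\end{align*}
The claim follows from \eqref{eq:hstar}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mean}]
Let $B(\hat F)\le h^2$. Take $t=\gamma h$ and center at the mean, so that $\mu(\theta)=\E_\theta T$. The likelihood ratio of $\PP_\theta$ to $\PP_0$ is a polynomial in $\theta$ with bounded coefficients. Hence $\mu$ is a polynomial, and
\begin{align*}
\partial_j\mu_j(\theta)=\E_\theta\big[(T_j-\mu_j(\theta))Z_j\big],\qquad Z_j=\sum_i\zeta_j(Y_i,X_i).
\end{align*}
By \eqref{eq:mu}, the average of $\partial_j\mu_j$ over $[0,\tau]^M$ is at least $1/2$. So there is a $\theta$ with
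\begin{align*}
\frac M2\le\sum_j\partial_j\mu_j(\theta)\le\big\|\,|T-\mu(\theta)|_\infty\big\|_{\theta,2}\ \Big\|\sum_j|Z_j|\Big\|_{\theta,2}.
\end{align*}
The last factor is at most $M\sqrt{C_2}/s$ by the triangle inequality. It is also at most $Cn$. Indeed, the scores have disjoint supports, so $\sum_j|Z_j|\le CN/a$, where $N$ counts the observations with $|Y_i-1/2|\le a$. The variable $N$ is binomial with mean at most $2Lna$, and $na\ge nh\ge1$, so $\|N\|_{\theta,2}\le Cna$. It follows that
\begin{align*}
\big\|\,|T-\mu(\theta)|_\infty\big\|_{\theta,2}\ge c\max\left\{s,\ \frac1{nt^d}\right\}.
\end{align*}
Now apply \eqref{eq:reduce}, with $t\asymp h$ and $a\asymp\delta\vee h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:llr}]
\noindent\textbf{Step 1.}
We treat the design matrix and the bias. By convexity, $\{u:x+hu\in\X\}$ contains $c(\X-x)$. For small $c$, the latter set lies where $w$ is bounded below, and it contains a ball of fixed radius. Thus the eigenvalues of $\Xi(x)$ lie in $[2/C_0,C_0/2]$ if $C_0$ is large; compare Lemma 1 of \citet{xie}. Apply Lemma \ref{lem:euclid} with $v=Ch^d$ to the entries of $\hat\Xi$. Taking $u=11\log n$ gives $\PP(\mathcal E_0^c)\le n^{-10}$, and integrating over $u$ gives
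\begin{align}\label{eq:Xi}
\Big\|\sup_x\|\hat\Xi(x)-\Xi(x)\|\Big\|_{P,2}\le C\sqrt{|\log h|/(nh^d)} .
\end{align}

The population weights, and the sample weights on $\mathcal E_0$, reproduce affine functions. They have total absolute mass at most $C$ and are supported within distance $Ch$ of $x$. Also
\begin{align*}
\E[K((y-Y)/h)|X=x]=\int k(z)F(y-hz|x)\,dz=F(y|x)+O(h^2).
\end{align*}
Taylor's theorem now gives the two supremum norm bounds, and $B(\hat F_{\LL})\le Ch^2+n^{-10}\le Ch^2$. The derivative $\partial_y\bar F_{\LL}(y|x)$ is a signed average of values of the Lipschitz function $\partial_yF$ at points within $Ch$ of $(y,x)$. Hence $|\partial_y(\bar F_{\LL}-F)|\le Ch$, and $\osc_\delta(\bar F_{\LL}-F)\le C\min\{h^2,\delta h\}$, as stated.

\medskip\noindent\textbf{Step 2.}
We bound the stochastic term. Let $b=\delta\vee h$. If $\delta\le h$, let $\mathcal Q$ consist of the functions $k((y-\cdot)/h)$. Otherwise, let it consist of the differences $K((y_1-\cdot)/h)-K((y_2-\cdot)/h)$ with $|y_1-y_2|\le\delta$. In the first case, we write an increment of $K$ as an integral of $k$. In both cases we obtain, on $\mathcal E_0$,
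\begin{align*}
\osc_\delta(\hat F_{\LL}-\bar F_{\LL})\le\frac\delta b\sup_{q\in\mathcal Q,\,x\in\X}\Big|\bm e_0^\top\hat\Xi^{-1}\big\{(\hat{\bm\upsilon}-\bm\upsilon)-(\hat\Xi-\Xi)\Xi^{-1}\bm\upsilon\big\}\Big| .
\end{align*}
Each $q\in\mathcal Q$ is bounded by $C$ and vanishes outside an interval of length $3b$. Hence $\|\bm\upsilon\|\le Cb$, and Lemma \ref{lem:euclid} applies to the entries of $\hat{\bm\upsilon}$ with $v=Ch^db$. As $h\le b\le1$, we have $|\log v|\le C|\log h|$. Together with \eqref{eq:Xi}, this bounds the root mean square of the last display, restricted to $\mathcal E_0$, by
\begin{align*}
C\,\frac\delta b\left(\sqrt{\frac{b|\log h|}{nh^d}}+\frac{|\log h|}{nh^d}\right)=C\left(\sigma\sqrt{|\log h|}+\nu|\log h|\right).
\end{align*}
Outside $\mathcal E_0$, the modulus equals $\osc_\delta(\bar F_{\LL})\le C\delta$. That event contributes at most $C\delta n^{-5}\le C\sigma$.
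\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
Use the submodel with $t=\gamma h$, and let $\Delta=c_1s\sqrt{\log M}$ with $C_2c_1^2\le1/4$. The condition on $nh^d(\delta\vee h)$ gives $\Delta\le Cc_1a$. For small $c_1$, the formula for $F_\theta$ therefore defines conditional distribution functions at $\theta=\pm\Delta e_j$, although they may violate the derivative bounds in Assumption Y. Inequality \eqref{eq:tv} remains valid with $\theta=0$ and $v=\Delta$.

We may assume that $T$ is integrable under $\PP_0$, since otherwise the claim is trivial. By linearity, $m(\theta)=\E_\theta[T|\bX]$ is affine in $\theta$. On the event in the theorem, the argument for \eqref{eq:mu} gives $m_j(\tau e_j)-m_j(0)\ge\tau/2$. Hence $m_j(\Delta e_j)-m_j(0)\ge\Delta/2$ on that event.

Put $\rho=\E_0|T-m(0)|_\infty$ and fix $\theta=\Delta e_j$. Given $\bX$, draw independent $Y_i^\pm\sim F_{\pm\theta}(\cdot|X_i)$, and let $Y_i$ be one of the two, chosen by an independent fair coin. Then $Y_i\sim F_0$, and linearity gives
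\begin{align*}
\E\big[T(Y)-m(0)\mid\bX,Y^+\big]=\tfrac12\big(T(Y^+)-m(\theta)\big).
\end{align*}
By Jensen's inequality, $\E_\theta|T-m(\theta)|_\infty\le2\rho$.

Consider the event $\{|T-m(0)|_\infty<\Delta/4\}$. By Markov's inequality, it has probability at least $1-4\rho/\Delta$ under $\PP_0$ and at most $1/4+8\rho/\Delta$ under each $\PP_{\Delta e_j}$. With $\mathcal J=\{1,\dots,M\}$, the right side of \eqref{eq:tv} is at most $1/2$. Thus $3/4-12\rho/\Delta\le1/2$, that is, $\rho\ge\Delta/48$. Finally $\rho\le2\E_0|T-\mu(0)|_\infty$, and \eqref{eq:reduce} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:groups}]
Fix $d+1$ disjoint balls in $\X$, small enough and so placed that any choice of one point from each spans a simplex of volume at least $c$. For a cube $Q$ of side $t$, pick $z\in Q\cap\X$ and map these balls by $x\mapsto z+t(x-z)$. By convexity the images lie in $\X$, and each has probability at least $ct^d$. Any choice of one point from each image satisfies (i), by Cramer's rule after rescaling by $1/t$.

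Split the sample into two halves. Use the first half when $\log_2t$ is even and the second when it is odd, which gives (ii). Let $m_h=\lceil cnh^d\rceil$, with $c$ so small that the expected count from the relevant half in each image ball is at least $2m_t$. Let $\mathcal E$ be the event that every such count is at least $m_t$. There are at most $Ch^{-d}\le Cn$ balls over all scales. Chernoff's bound gives $\PP(\mathcal E^c)\le Cn\exp(-m_h/4)\le n^{-10}$. On $\mathcal E$, the $l$th group of $Q$ consists of the $l$th observation, in index order, in each of its $d+1$ balls.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:clip}]
Condition on $\bX$ throughout, and write $m=m_t$ and $\psi=\psi_{a,y}$. The $2m$ outcomes $Y_{i_l^\pm}$ are drawn from disjoint sets of observations, so they are independent. Their distribution functions are $G_l^\pm=\kappa_l^{-1}\sum v_i^\pm F(\cdot|X_i)$, where the sum is over block $l$. By \eqref{eq:block} and Taylor's theorem,
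\begin{align}\label{eq:close}
\sup_z|G_l^+(z)-G_l^-(z)|\le Ct^2 .
\end{align}
Let $Z_l^\pm=\kappa_l\psi(Y_{i_l^\pm})/m$. Since $\psi$ vanishes outside an interval of length $a$, and by the two bounds on $g_{a,y}$,
\begin{align}\label{eq:moments}
|Z_l^\pm|\le\frac Cm,\qquad\E(Z_l^\pm)^2\le\frac{Ca}{m^2},\qquad
|\E Z_l^+-\E Z_l^-|=\frac1m\Big|\sum v_ig_{a,y}(X_i)\Big|\le\frac{C(a\wedge t)^2}m .
\end{align}

We use Lindeberg's replacement method. Let $Z_l'$ be independent copies of $Z_l^-$, and put
\begin{align*}
S_l=\sum_{j\le l}Z_j^++\sum_{j>l}Z_j'-\sum_{j=1}^mZ_j^-,\qquad0\le l\le m .
\end{align*}
Then $S_m=S$, and $S_0$ is symmetric about zero. The function $R(z)=z-\clip_A(z)$ is odd, so $\E R(S_0)=0$.

The variable $V_l=S_l-Z_l^+=S_{l-1}-Z_l'$ is independent of $(Z_l^+,Z_l')$. The function $\kappa_l\psi/m$ takes constant values $z_1,z_2$ on two intervals $I_1,I_2$ and vanishes elsewhere. Therefore
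\begin{align*}
\E R(S_l)-\E R(S_{l-1})=\sum_{j=1}^2\big(G_l^+(I_j)-G_l^-(I_j)\big)\,\E\big[R(V_l+z_j)-R(V_l)\big].
\end{align*}
The function $R$ is $1$-Lipschitz and vanishes on $[-A,A]$. By \eqref{eq:close}, the last display is at most
\begin{align*}
\frac{Ct^2}m\,\PP\big(|V_l|>A-C/m\big)
\end{align*}
in absolute value. By \eqref{eq:moments}, $V_l$ is a sum of independent terms bounded by $C/m$, its variance is at most $Ca/m$, and $|\E V_l|\le C(a\wedge t)^2+C/m$. Since $m\asymp nt^d$ and $\sqrt u\le u$, Lemma \ref{lem:bern} bounds the probability by $2e^{-3u}$ once $C_1$ is large. Summing over $l$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clip}]
\noindent\textbf{Step 1.}
We bound the bias. Without clipping, the corrections \eqref{eq:correction} would telescope, and $\tilde g_{a,y}(x)$ would equal $\sum_iW_i^h(x)\psi_{a,y}(Y_i)$. By Lemma \ref{lem:clip}, clipping at level $(a,t)$ changes the conditional mean by at most
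\begin{align*}
Ct^2e^{-3u_{a,t}}\le Ch^2(h/t)(b/a)^3 .
\end{align*}
These terms sum to at most $Ch^2$ over dyadic $t\ge h$ and $a\ge b$. Interpolation does not increase the supremum norm. Hence, on $\mathcal E$, equations \eqref{eq:telescope} and \eqref{eq:weights} give
\begin{align*}
\E[\tilde F(y|x)|\bX]=\sum_iW_i^h(x)\,\Pi_hF(y|X_i)+O(h^2)=F(y|x)+O(h^2),
\end{align*}
uniformly in $y$, $x$, and $P$. The complement of $\mathcal E$ adds at most $n^{-10}\le h^2$ to the bias.

\medskip\noindent\textbf{Step 2.}
We split the error into three parts. By \eqref{eq:center}, it suffices to bound $\osc_\delta(\tilde F-\Pi_hF)$. Work on $\mathcal E$, and let $D_a$ be the supremum of $|\tilde g_{a,y}(x)-g_{a,y}(x)|$ over $x\in\X$ and $y\in a'\mathbb Z\cap[0,1]$. Both functions vanish when $y\in a\mathbb Z$, and in particular at $y=0$ and $y=1$.

For $a>b$, the interpolated error at level $a$ has Lipschitz constant at most $4D_a/a$ in $y$. For $a=b=\delta$, its modulus is at most $2D_a$. For $a=b=h$, it is zero. Thus
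\begin{align}\label{eq:levels}
\osc_\delta(\tilde F-\Pi_hF)\le4\sum_{b\le a\le1}\frac\delta a\,D_a .
\end{align}
Let $N_a$ be the supremum of $|\sum_iW_i^{t_a}(x)(\psi_{a,y}(Y_i)-g_{a,y}(X_i))|$ over the same $x$ and $y$. The conditional bias of the fit at scale $t_a$ is at most $C(a\wedge t_a)^2$, and each clipped correction is at most $A_{a,t}$ in absolute value. Therefore
\begin{align}\label{eq:three}
D_a\le C\sum_{t\ge h}u_{a,t}\,\eta(a,t)+C\sum_{t\le t_a}(a\wedge t)^2+N_a .
\end{align}

Put $\beta=\delta\vee H$. From $h_*\le H<2h_*$, \eqref{eq:hstar}, and $h\le\ell_n^{1/(d+4)}$, we have
\begin{align}\label{eq:H}
\frac{\ell_n}{H^d}\le\frac{H^4}\beta,\qquad\frac{H^2\delta}\beta\le4\omega,\qquad\ell_n\le\frac1{nh^d}.
\end{align}
Every level has $a\ge\delta$. So a level with $a\ge H$ has $a\ge\beta$, and a level with $a<H$ exists only if $\beta=H$.

\medskip\noindent\textbf{Step 3.}
We insert the two deterministic parts of \eqref{eq:three} into \eqref{eq:levels}. The first is a geometric series with logarithmic weights:
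\begin{align*}
\sum_{a\ge b}\frac\delta a\sum_{t\ge h}u_{a,t}\,\eta(a,t)\le C\,\frac\delta b\,\eta(b,h)=C(\sigma+\nu).
\end{align*}
For the second, $\sum_{t\le t_a}(a\wedge t)^2\le CH^2$ when $a\ge H$, because then $t_a=H$. When $a<H$, we have $t_a/a\le(H/a)^3$, so the sum is at most $Ca^2(1+\log(H/a))$. After multiplication by $\delta/a$, the levels $a\ge H$ contribute at most $CH^2\delta/\beta$. The levels $a<H$, if there are any, contribute at most $C\delta H=CH^2\delta/\beta$. Both amounts are at most $C\omega$.

\medskip\noindent\textbf{Step 4.}
We bound $N_a$. On each dyadic cube of side $t_a$, the sum defining $N_a$ is affine in $x$, so it suffices to control it at the vertices. Over all $a$, $y$, cubes, and vertices, there are at most $Ch^{-d-1}\le Cn^2$ sums. Apply Lemma \ref{lem:bern} to each, conditionally on $\bX$, with $u=13\log n$. With conditional probability at least $1-n^{-10}$,
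\begin{align}\label{eq:Na}
N_a\le C\left(\sqrt{a\ell_nt_a^{-d}}+\ell_nt_a^{-d}\right)\qquad\text{for all }a .
\end{align}
By \eqref{eq:H}, the levels $a\ge H$ then contribute at most $C(\delta/\beta)(H^2+H^4/\beta)\le C\omega$ to \eqref{eq:levels}. For $a<H$, we have $\beta=H$ and
\begin{align*}
\ell_nt_a^{-d}\le\ell_n+\ell_nH^{-d}(a/H)^{2d}\le\frac1{nh^d}+Ha^2 .
\end{align*}
These levels contribute at most
\begin{align*}
C\sum_{b\le a<H}\frac\delta a\left(\eta(a,h)+\sqrt{Ha^3}+Ha^2\right)\le C(\sigma+\nu+\delta H)\le C(\sigma+\nu+\omega).
\end{align*}

Two exceptional events remain. If $\mathcal E$ holds and \eqref{eq:Na} fails, we still have $N_a\le C$, so $\sum_a(\delta/a)N_a\le C\delta/h\le C\delta n$. Outside $\mathcal E$, $\osc_\delta(\tilde F-\Pi_hF)\le(1+L)\delta$. Together these events add at most $C\delta n^{-4}\le C\sigma$ to the root mean square.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
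The lower bound combines Theorem \ref{thm:mean} with Theorem \ref{thm:prob} for $\bar F_P=\E_P\hat F$. For the upper bound, compute the estimators with $ch$ in place of $h$, where $c$ is small enough that their bias is at most $h^2$. This changes the rates by bounded factors. If $h<h_*$, apply Theorem \ref{thm:clip}. If $h\ge h_*$, then $nh^d(\delta\vee h)\ge nh^{d+3}\ge\log n$, so $\nu|\log h|\le\sigma\sqrt{|\log h|}$. Apply Theorem \ref{thm:llr} and \eqref{eq:center}. In both cases the result has the stated order, by the remark following \eqref{eq:hstar}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:total}]
The sequence $h=h_*$ satisfies Assumption H. Theorem \ref{thm:prob} with $\bar F_P=F$ gives the lower bound. For LLR with this bandwidth, $\nu|\log h|\le\sigma\sqrt{|\log h|}$ as above. Both moduli in Theorem \ref{thm:llr} are therefore at most $C\omega$, by \eqref{eq:hstar}.
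\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:uniform}]
For $\delta=1$, we have $h_*^2=\omega=\epsilon_n$ and $\nu\le\sigma=(nh^d)^{-1/2}$. Let $h_0^2=\epsilon_n(\log n)^{-2/d}$. Then $(nh_0^d)^{-1/2}=\epsilon_n$ and $nh_0^{d+4}(\log n)^{4/d}=1$.

For (i), use Theorem \ref{thm:clip} with $\delta=1$ and with $ch$ in place of $h$. The function $\tilde F-\E\tilde F$ vanishes for $y\notin(0,1)$, so its supremum norm is at most $\osc_1(\tilde F-\E\tilde F)$. Adding the bias $h^2\le\epsilon_n$ gives the bound. The two special cases follow from the identities for $h_0$.

For (ii), the risk bound and \eqref{eq:center} give $\|\osc_1(\hat F-\E_P\hat F)\|_{P,2}\le4D\epsilon_n$ for all $P$. If $B(\hat F)\le(\alpha h_0)^2$ for a fixed $\alpha>0$, then Theorem \ref{thm:mean} gives $c\alpha^{-d/2}\epsilon_n\le4D\epsilon_n$. This is false when $\alpha$ is small in terms of $D$, which proves the first inequality. The risk bound also gives $B(\hat F)\le D\epsilon_n$. The second inequality follows from Theorem \ref{thm:prob} with $h^2=D\epsilon_n$, for which $h\ge h_*$ at every $\delta\le1$.
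\end{proof}

\section{Preliminary Results on Concentration}\label{sec:prelim}

\begin{lemma}\label{lem:bern}
Let $Z_1,\dots,Z_m$ be independent, with $|Z_i|\le z$ and total variance at most $v$. For every $u>0$,
\begin{align*}
\PP\Big(\Big|\sum_i(Z_i-\E Z_i)\Big|>\sqrt{2vu}+2zu\Big)\le2e^{-u}.
\end{align*}
\end{lemma}

\begin{proof}
This is Bernstein's inequality; see Theorem 2.10 of \citet{blm}.
\end{proof}

A uniformly bounded class of functions is \textit{Euclidean} if its $L_2$ covering numbers at radius $\epsilon\le1$ are bounded by a fixed polynomial in $1/\epsilon$, uniformly over probability measures. The translates and dilates of a function of bounded variation form such a class \citep[Lemma 22]{np}. Sums and products preserve the property \citep[Appendix B]{xie}. Thus the classes in the proof of Theorem \ref{thm:llr} are Euclidean, with bounds that do not depend on $n$. We make the usual measurability conventions for these classes.

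\begin{lemma}\label{lem:euclid}
Let $\xi_1,\dots,\xi_n$ be iid, and let $\mathcal G$ be a uniformly bounded Euclidean class with $\sup_{g\in\mathcal G}\E g(\xi_1)^2\le v\le1/2$. For every $u>0$, with probability at least $1-e^{-u}$,
\begin{align*}
\sup_{g\in\mathcal G}\Big|\sum_{i=1}^n\big(g(\xi_i)-\E g(\xi_i)\big)\Big|\le C\left(\sqrt{nv(u+|\log v|)}+u+|\log v|\right),
\end{align*}
where $C$ depends only on the uniform bound and the covering polynomial.
\end{lemma}

\begin{proof}
Call the supremum $Z$. Proposition 2.1 of \citet{gg01} and symmetrization give $\E Z\le C(\sqrt{nv|\log v|}+|\log v|)$. Talagrand's inequality, in the form of \citet{bousquet}, gives $Z\le2\E Z+C(\sqrt{nvu}+u)$ with probability at least $1-e^{-u}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Boucheron et~al.(2013)]{blm}
Boucheron, S., Lugosi, G., and Massart, P. (2013).
\textit{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press.

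\bibitem[Bousquet(2002)]{bousquet}
Bousquet, O. (2002).
A Bennett concentration inequality and its application to suprema of empirical processes.
\textit{Comptes Rendus Math\'ematique}, 334:495--500.

\bibitem[Chen et~al.(2003)]{clk}
Chen, X., Linton, O., and Van Keilegom, I. (2003).
Estimation of semiparametric models when the criterion function is not smooth.
\textit{Econometrica}, 71:1591--1608.

\bibitem[Derumigny and Schmidt-Hieber(2023)]{dsh}
Derumigny, A. and Schmidt-Hieber, J. (2023).
On lower bounds for the bias-variance trade-off.
\textit{Annals of Statistics}, 51:1510--1533.

\bibitem[Einmahl and Mason(2000)]{em}
Einmahl, U. and Mason, D.~M. (2000).
An empirical process approach to the uniform consistency of kernel-type function estimators.
\textit{Journal of Theoretical Probability}, 13:1--37.

\bibitem[Gill and Levit(1995)]{gl}
Gill, R.~D. and Levit, B.~Y. (1995).
Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound.
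\textit{Bernoulli}, 1:59--79.

\bibitem[Gin\'e and Guillou(2001)]{gg01}
Gin\'e, E. and Guillou, A. (2001).
On consistency of kernel density estimators for randomly censored data: rates holding uniformly over adaptive intervals.
\textit{Annales de l'Institut Henri Poincar\'e (B)}, 37:503--522.

\bibitem[Gin\'e and Guillou(2002)]{gg02}
Gin\'e, E. and Guillou, A. (2002).
Rates of strong uniform consistency for multivariate kernel density estimators.
\textit{Annales de l'Institut Henri Poincar\'e (B)}, 38:907--921.

\bibitem[Ingster and Suslina(2003)]{is}
Ingster, Y.~I. and Suslina, I.~A. (2003).
\textit{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

\bibitem[Kamath et~al.(2023)]{kamath}
Kamath, G., Mouzakis, A., Regehr, M., Singhal, V., Steinke, T., and Ullman, J. (2023).
A bias-accuracy-privacy trilemma for statistical estimation. arXiv:2301.13334.

\bibitem[Kunkel et~al.(2026)]{ktg}
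Kunkel, L., Trabs, M., and Gneiting, T. (2026).
Minimax theory for distributional regression under a general class of multivariate scoring rules. arXiv:2612.00385.

\bibitem[Low(1995)]{low}
Low, M.~G. (1995).
Bias-variance tradeoffs in functional estimation problems.
\textit{Annals of Statistics}, 23:824--835.

\bibitem[Nolan and Pollard(1987)]{np}
Nolan, D. and Pollard, D. (1987).
U-processes: rates of convergence.
\textit{Annals of Statistics}, 15:780--799.

\bibitem[Stone(1982)]{stone}
Stone, C.~J. (1982).
Optimal global rates of convergence for nonparametric regression.
\textit{Annals of Statistics}, 10:1040--1053.

\bibitem[Stute(1982)]{stute}
Stute, W. (1982).
The oscillation behavior of empirical processes.
\textit{Annals of Probability}, 10:86--107.

\bibitem[Tang and Yang(2025)]{ty}
Tang, R. and Yang, Y. (2025).
Minimax optimal rates for regression on manifolds and distributions. arXiv:2506.07504.

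\bibitem[Xie(2021)]{xie}
Xie, H. (2021).
Uniform convergence results for the local linear regression estimation of the conditional distribution. arXiv:2112.08546.

\end{thebibliography}

\end{document}
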